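# Rate and power allocation under the time-shared pairwise distributed source coding constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power allocation for $n$ correlated discrete sources that reach a sink over orthogonal Gaussian channels, when no decoding step may involve more than two sources. Li and Ramamoorthy showed that the best allocation with a fixed decoding structure is a minimum weight strict matching forest. We allow the structure to change within a block, and show that the minimum sum power over this larger class can still be computed to any precision in polynomial time for bounded entropies. We determine the largest possible improvement exactly. If each source has at most $b$ bits of entropy and there is no peak power limit, the supremum of the ratio of their optimum to ours is
$$\frac{2(2^{b/2}-1)}{\ln(2^{b/2+1}-1)}.$$
In the same setting, for fixed $b$ and $\varepsilon$, an allocation within a factor $1+\varepsilon$ of our optimum is found in $O(n^2)$ operations and uses a number of decoding trees independent of $n$. Finally, we compute the Li–Ramamoorthy optimum itself in an optimal $O(n^2)$ operations, in place of the $O(n^3)$ of the general matching forest algorithm.

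## I. Introduction

Sensors that observe a common environment produce correlated readings, and they have little energy with which to report them. By the Slepian–Wolf theorem [1], separate encoders can exploit all of this correlation if the sink decodes every source jointly. Practical codes, however, are best understood for two sources. This led Roumy and Gesbert [2] to study resource allocation when the sink decodes only two sources at a time. They divided the sources into disjoint pairs by a minimum weight matching.

Li and Ramamoorthy [3] enlarged this class of schemes by letting a decoded source serve as side information for others. Their results cover two cases.

1. *Noiseless channels.* The least sum rate is the weight of a minimum arborescence.
2. *Orthogonal noisy channels.* The least sum power is the weight of a minimum strict matching forest (SMF) in a mixed graph.

They compute the forest with the algorithm of Giles [4], which takes $O(n^4)$ operations on their graph. The best published bound we know is Takazawa's $O(n^3)$ [5].

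In [3], one decoding structure is used for the whole block. A small example shows what this costs. Suppose four sensors observe the same uniform 8-bit symbol, and sending $R$ bits per symbol takes power $2^R-1$.

- a) A matching makes every sensor send 4 bits. The sum power is 60.
- b) The best SMF makes two sensors send 4 bits and the others nothing. The sum power is 30.
- c) If each sensor describes one quarter of the block, every rate is 2 bits. The sum power is 12.

Scheme c) also decodes each symbol with the help of at most one other source. It differs only in using a different decoding tree on each quarter.

In this paper we solve the allocation problem over all such time-shared schemes. Theorem 1 describes their rate region. Theorem 2 minimizes the sum power over it, with or without a peak power limit, and gives a faster approximation when there is no limit. Theorem 3, our main result, gives the exact worst-case ratio between the SMF optimum and the new optimum when there is no peak limit. The ratio grows exponentially with the bound on the source entropies. Theorem 4 shows that the SMF optimum needs no matching algorithm and can be found in $O(n^2)$ operations. The minimum sum *rate* of [3] is not reduced by time sharing.

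Time sharing is a classical device. Alternating between schedules or decoding orders has been used to extend network lifetime in other models [6], [7], and cost minimization over the full Slepian–Wolf region is treated in [8]. Trees of pairwise conditional entropies go back to Chow and Liu [9], and are used for data collection in [10]. We know of no earlier optimization over time-shared pairwise schemes, nor of a bound on their gain.

Section II gives the model and the results we quote. Sections III and IV treat noiseless and noisy channels. Section V evaluates examples, and Section VI concludes.

## II. Problem formulation and overview of related work

Let $X_1,\dots,X_n$, with $n\ge2$, be finite-valued sources that are jointly i.i.d. over time. Write $[n]=\{1,\dots,n\}$. Rates and entropies are in nats unless stated otherwise. Let $X_0$ be a constant, and put
$$h_{i|j}=H(X_i|X_j),\qquad h_i=h_{i|0}=H(X_i).$$
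Throughout, $\bar H>0$ is an upper bound on every $h_i$. The chain rule gives
$$h_{i|k}\le h_{i|j}+h_{j|k}.\tag{1}$$
The Slepian–Wolf region of a pair is
$$SW_{ij}=\{(R_i,R_j):R_i\ge h_{i|j},\ R_j\ge h_{j|i},\ R_i+R_j\ge H(X_i,X_j)\}.$$

In the noisy case, sensor $i$ has its own Gaussian channel of gain $\gamma_i>0$, and source and channel coding are separate. As in [2], [3], rate $r$ requires power
$$Q_i(r)=a_i(e^r-1),\qquad a_i=1/\gamma_i.$$
The objective is $P(\mathbf R)=\sum_iQ_i(R_i)$. A peak power limit $P_{\max}$ imposes $R_i\le C_i:=\ln(1+\gamma_iP_{\max})$. We allow $P_{\max}=\infty$.

**Definition 1** ([3]). Source $i$ is *initially decodable* under $\mathbf R$ if $R_i\ge h_i$, or if $(R_i,R_j)\in SW_{ij}$ for some $j\neq i$. The assignment $\mathbf R$ has the *generalized pairwise property* if every source is the last term of a sequence $i_1,\dots,i_k$, with $k\ge1$, in which $i_1$ is initially decodable and $R_{i_s}\ge h_{i_s|i_{s-1}}$ for $s\ge2$.

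Let $P_F$ be the least sum power of such an assignment within the peak limit.

We describe SMFs as follows. A *start* is a set of one or two sources. A start $\{i\}$ has weight $Q_i(h_i)$. A start $\{i,j\}$ has weight $c_{ij}$, the minimum of $Q_i(R_i)+Q_j(R_j)$ over the points of $SW_{ij}$ within the peak limit. This minimum has a closed form [2]. An arc $j\to i$ has weight $Q_i(h_{i|j})$.

An SMF consists of a nonempty family of disjoint starts and a *branching* rooted at their union. That is, each remaining source has exactly one incoming arc and is reachable from a start, and no arc enters a source in a start. Theorem 4 of [3] states that, if a feasible assignment exists, $P_F$ is the least weight of an SMF whose starts and arcs respect the peak limit.

Let $G$ be the directed graph on $\{0\}\cup[n]$ with all arcs $j\to i$ such that $i\ne0$ and $j\ne i$. A *decoding tree* is a spanning arborescence $T$ of $G$ rooted at $0$. Its rate assignment $\mathbf r^T$ is given by $r_i^T=h_{i|j}$, where $j$ is the parent of $i$.

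We use three standard facts.

**(F1)** The convex hull of the incidence vectors of the decoding trees is [11]
$$x\ge0,\qquad \sum_jx_{ji}=1\quad(i\in[n]),\qquad \sum_{j\notin A,\ i\in A}x_{ji}\ge1\quad(\emptyset\ne A\subseteq[n]).\tag{2}$$
A violated inequality can be found by minimum cut computations.

**(F2)** A minimum weight arborescence can be found in $O(n^2)$ operations [12], [13].

**(F3)** Suppose a rational polyhedron is defined by inequalities of polynomial bit length and has a polynomial-time separation algorithm. Then linear programs over it can be solved exactly in polynomial time. If it is bounded, any rational point in it can be written as a convex combination of vertices in polynomial time [14, Ch. 6].

When we count *operations*, arithmetic, comparisons, exponentials and logarithms have unit cost.

## III. Noiseless case

We first identify the rates that time sharing makes available. Inequalities between vectors are componentwise.

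**Definition 2.** An assignment $\mathbf R$ has the *time-shared pairwise property* if $\mathbf R\ge\sum_s\theta_s\mathbf R^{(s)}$ for some convex combination of assignments $\mathbf R^{(s)}$ that have the generalized pairwise property.

To implement it, split the block into parts of relative lengths $\theta_s$ and code part $s$ at rates $\mathbf R^{(s)}$. Every decoding step still involves at most two sources.

**Lemma 1.** An assignment with the generalized pairwise property dominates a convex combination of the vectors $\mathbf r^T$.

*Proof.* We grow a set $Z$, starting from $\{0\}$. Whenever $R_i\ge h_{i|j}$ for some $i\notin Z$ and $j\in Z$, add $i$ to $Z$ with parent $j$.

Suppose this is impossible and some source lies outside $Z$. Consider its sequence from Definition 1. The first term $k$ is outside $Z$, since otherwise the earliest term outside $Z$ could be added. As $0\in Z$, we have $R_k<h_k$. Hence $(R_k,R_l)\in SW_{kl}$ for some $l$, and $l\notin Z$ because $R_k\ge h_{k|l}$. Add $k$ and $l$ to $Z$ as a pair, and continue until $Z$ contains every source.

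The rates of each added pair dominate $\theta(h_k,h_{l|k})+(1-\theta)(h_{k|l},h_l)$ for some $\theta\in[0,1]$. Independently for each pair, take the arcs $0\to k\to l$ with probability $\theta$, and $0\to l\to k$ otherwise. Together with the parents already chosen, this gives a random decoding tree whose mean rate vector is at most $\mathbf R$. ∎

**Theorem 1.** The following are equivalent.

1. $\mathbf R$ has the time-shared pairwise property.
2. $\mathbf R$ dominates a convex combination of at most $n+1$ vectors $\mathbf r^T$.
3. Some $x$ satisfying (2) has $R_i\ge\sum_jx_{ji}h_{i|j}$ for every $i$.

*Proof.* Each $\mathbf r^T$ has the generalized pairwise property. So 1 and 2 are equivalent by Lemma 1 and Carathéodory's theorem. The equivalence with 3 follows from (F1). ∎

Thus two-source codes at the corner points of $SW_{ij}$ suffice for the whole region. The sum rate is linear, so it is minimized by a single tree, and the noiseless solution of [3] remains optimal in the larger class. The sum power is strictly convex and behaves differently.

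## IV. Noisy case

Each sensor pools the compressed bits from all parts of the block and transmits them at one constant power. Its power is therefore $Q_i(R_i)$, and the peak limit remains $R_i\le C_i$. Let $P^*$ be the least sum power of an assignment that has the time-shared pairwise property and respects this limit. A minimum over an empty set is $\infty$.

**Theorem 2.** We have $P^*\le P_F$. If $P^*$ is finite, it is attained by time sharing among at most $n+1$ decoding trees. Moreover:

- a) Suppose the $h_{i|j}$, the $a_i$ and the finite $C_i$ are given as rationals. In time polynomial in the input length, $\bar H$ and $k$, one can decide feasibility and, if the problem is feasible, find a mixture of at most $n+1$ trees that respects the peak limit and has power at most $P^*+2^{-k}$.
- b) Suppose $P_{\max}=\infty$ and $0<\varepsilon\le1$. A mixture of $N=O\big((1+\bar H)^2(\bar H+1/\varepsilon)\big)$ trees with power at most $(1+\varepsilon)P^*$ can be found in $O(Nn^2)$ operations.

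*Proof.* The first two assertions follow from Definition 2, Theorem 1, compactness and the monotonicity of the $Q_i$.

a) Take the degree-$d$ Taylor polynomial of $e^r-1$, and let $f$ be its piecewise linear interpolant on the grid of spacing $2^{-d}$ in $[0,\lceil\bar H\rceil]$. The function $f$ is convex. For some $d$ polynomial in the stated parameters, it differs from $e^r-1$ by at most $2^{-k-1}/\sum_ia_i$ on this interval.

Now minimize $\sum_ia_ip_i$ subject to (2) and
$$R_i=\sum_jx_{ji}h_{i|j}\le C_i,\qquad p_i\ge f(R_i).$$
This is a linear program whose inequalities have polynomial bit length. The piece of $f$ that is active at a given $R_i$ is found by rounding, so separation takes polynomial time. By (F3) we can solve the program and decompose the optimal $x$ into trees. Eliminating affine dependencies among their rate vectors leaves at most $n+1$ trees.

b) We use the Frank–Wolfe method [15]. The point is to obtain a relative error bound that depends on neither $n$ nor the channel gains. Let $\mathbf R^*$ be an optimal mixture, and put $\beta=2(1+\bar H)^2$.

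Start from a tree that minimizes $\sum_ia_ir_i^T$. Since $r\le e^r-1\le e^{\bar H}r$ on $[0,\bar H]$, its power is at most $e^{\bar H}P^*$. We may therefore assume $P^*>0$.

Given the current mixture $\mathbf R$, put $P=P(\mathbf R)$ and $\mu_i=a_ie^{R_i}$. Find a minimum arborescence for the arc weights $\mu_ih_{i|j}$, and let $\mathbf V$ be its rate vector. By convexity,
$$g:=\boldsymbol\mu\cdot(\mathbf R-\mathbf V)\ge\boldsymbol\mu\cdot(\mathbf R-\mathbf R^*)\ge P-P^*\ge 0.$$
Move to $\mathbf R'=(1-\eta)\mathbf R+\eta\mathbf V$, where $\eta=\min\{g,P\}/(2\beta P)$.

All rates lie in $[0,\bar H]$, and $re^r\le(1+r)(e^r-1)$. Hence
$$\sum_i\mu_i(V_i-R_i)^2\le\bar H\,\boldsymbol\mu\cdot(\mathbf V+\mathbf R)\le2\bar H\,\boldsymbol\mu\cdot\mathbf R\le\beta P.$$
Since $\eta\bar H\le1$, and $e^s\le1+s+s^2$ for $|s|\le1$,
$$P(\mathbf R')\le P-\eta g+\eta^2\beta P\le P-\frac{(P-P^*)^2}{4\beta P}.$$

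While $P>2P^*$, each step multiplies $P$ by at most $1-1/(16\beta)$. This phase lasts at most $\lceil16\beta\bar H\rceil$ steps. Afterwards $\delta=P/P^*-1$ falls by at least $\delta^2/(8\beta)$ per step, so $1/\delta$ grows by at least $1/(8\beta)$. A further $\lceil8\beta/\varepsilon\rceil$ steps give $\delta\le\varepsilon$. Each step adds one tree and takes $O(n^2)$ operations by (F2). ∎

We next ask how much smaller $P^*$ can be than $P_F$. Under a peak limit there is no bound. Take $n\ge3$ identical sources of entropy $\bar H$, with $\bar H/n\le C_i<\bar H/2$ for all $i$. No start is feasible, but sharing the block equally is feasible.

Without a peak limit the answer is finite. Put
$$\lambda=\bar H/2,\qquad E=2e^\lambda-1,\qquad\sigma=\ln E,\qquad\rho=\frac{E-1}{\sigma}=\frac{2(e^{\bar H/2}-1)}{\ln(2e^{\bar H/2}-1)}.$$
Note that $\rho>1$.

**Theorem 3.** Let $P_{\max}=\infty$. For any number of sources with entropies at most $\bar H$, and any channel gains,
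$$P^*\le P_F\le\rho P^*.$$
For every $\bar H>0$, the constant $\rho$ cannot be replaced by a smaller one.

We need three lemmas, all for $P_{\max}=\infty$. Let
$$D_i=\min\Big\{Q_i(h_i),\ \min_{j\in[n]\setminus\{i\}}c_{ij}\Big\},\qquad\varphi_i(r)=\min\{Q_i(r),D_i\}.$$
Thus $D_i$ is the least power that makes source $i$ initially decodable.

**Lemma 2.** For every decoding tree $T$, we have $P_F\le\sum_i\varphi_i(r_i^T)$.

*Proof.* If $Q_i(r_i^T)\le D_i$, let source $i$ request the rate $r_i^T$ for itself. Otherwise let it request the one or two rates that attain $D_i$. Give each sensor the largest rate requested of it. The sum power is at most $\sum_i\varphi_i(r_i^T)$.

Each source is now initially decodable or decodable from its parent in $T$. A child of $0$ is initially decodable in either case. Following parents gives the sequences required by Definition 1. ∎

Define $\ell_i$ by $Q_i(\ell_i)=D_i/2$, so that $0\le\ell_i\le h_i$. Call source $i$ *critical* if $u_i:=\ell_i-\lambda>0$. Critical sources are the ones whose cost in Lemma 2 may have to be charged partly to other sources. For critical $i$, put
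$$M_i=\{k\in\{0\}\cup[n]:h_{i|k}<u_i\},\qquad K_i=a_ie^{u_i}.$$
Then $i\in M_i$ and $0\notin M_i$. We also write
$$\psi(t)=1-e^{-t},\qquad\kappa(t)=\frac{e^{\lambda-t}-1}{e^\lambda-1}.$$
For critical $i$, direct substitution gives
$$Q_i(u_i+s)=K_i\big(e^s-1+\psi(u_i)\big),\qquad D_i=K_i\big(E-1+2\psi(u_i)\big).\tag{3}$$

**Lemma 3.**

- a) Every critical $i$ satisfies $e^{u_i}\le\cosh\lambda$.
- b) The sets $M_i$ of distinct critical sources are disjoint. In particular, $i$ is the only critical source in $M_i$.
- c) If $k\in M_i\setminus\{i\}$ and $t=u_i-h_{i|k}$, then $D_k\le a_k\kappa(t)(E-1)$ and $K_i\le a_k\kappa(t)$.

*Proof.* a) The bound $D_i\le Q_i(2\lambda)$ reads $2(e^{\lambda+u_i}-1)\le e^{2\lambda}-1$, which is the claim.

b) Let $i\ne k$ be any two sources, and put $s=H(X_i,X_k)-\ell_i$. Suppose first that $h_{i|k}\le\ell_i$. As $\ell_i\le h_i$, the point $(\ell_i,s)$ lies in $SW_{ik}$. So $D_i$ and $D_k$ are both at most $D_i/2+Q_k(s)$, and therefore
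$$\max\{D_i,D_k\}\le2Q_k(s).\tag{4}$$
In particular $\ell_k\le s$. If instead $h_{i|k}>\ell_i$, then $s>h_k\ge\ell_k$. In both cases
$$\ell_i+\ell_k\le H(X_i,X_k).\tag{5}$$
If distinct critical sources $i,j$ had a common element $k\in M_i\cap M_j$, we would get
$$H(X_i,X_j)\le h_k+h_{i|k}+h_{j|k}<2\lambda+u_i+u_j=\ell_i+\ell_j,$$
contradicting (5).

c) Here $h_{i|k}<\ell_i$, so (4) applies with $s=h_k+h_{i|k}-\lambda-u_i\le\lambda-t$. Thus $D_i$ and $D_k$ are at most $2Q_k(\lambda-t)=a_k\kappa(t)(E-1)$. Finally, $K_i(E-1)\le D_i$ by (3). ∎

**Lemma 4.** Let $t>0$ satisfy $e^t\le\cosh\lambda$, and write $\psi=\psi(t)$ and $\kappa=\kappa(t)$. For every $r\ge0$:

- a) $\min\{e^r-1,\ E-1\}\le\rho r$;
- b) $\min\{e^r-1+\psi,\ E-1+2\psi\}\le\rho(r+\psi)$;
- c) $\min\{e^r-1,\ \kappa(E-1)\}\le\rho\big(r-\kappa\psi\min\{r,t\}\big)$.

*Proof.* See the Appendix.

*Proof of Theorem 3.* Let $L_i$ be the tangent line to $Q_i$ at $0$ if $i$ is not critical, and at $u_i$ if it is. In the two cases, respectively,
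$$L_i(r)=a_ir,\qquad L_i(r)=K_i\big(\psi(u_i)+r-u_i\big).$$
Fix a decoding tree $T$. Write $r_i=r_i^T$ and $\Delta_i=L_i(r_i)-\varphi_i(r_i)/\rho$. We claim that
$$\sum_i\Delta_i\ge0.\tag{6}$$

If $k$ is not critical, then $D_k\le a_k(E-1)$, and Lemma 4a gives $\Delta_k\ge0$. By Lemma 3b it therefore suffices to prove $\sum_{k\in M_i}\Delta_k\ge0$ for each critical $i$.

Fix such an $i$, and put $t_k=\max\{u_i-h_{i|k},0\}$. For $k\in M_i\setminus\{i\}$ we have $0<t_k\le u_i$, so Lemmas 3a, 3c and 4c give
$$\Delta_k\ge K_i\,\psi(t_k)\min\{r_k,t_k\}.\tag{7}$$

*Case 1: $r_i\ge u_i$.* Apply Lemma 4b with $t=u_i$ and $r=r_i-u_i$. By (3), $\Delta_i\ge0$, as required.

*Case 2: $r_i<u_i$.* Put $v=u_i-r_i$ and $\Psi(t)=e^{-t}-1+t$. The function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi'=\psi$. By (3) and $\rho\ge1$,
$$\Delta_i\ge L_i(r_i)-Q_i(r_i)=-K_i\Psi(v).$$
The parent $k_1$ of $i$ has $t_{k_1}=v>0$, so it lies in $M_i$. Follow the ancestors $k_1,k_2,\dots$ of $i$ up to the first one, $k_{m+1}$, that lies outside $M_i$. It exists because $0\notin M_i$, and it has $t_{k_{m+1}}=0$.

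For $1\le s\le m$, inequality (1) gives $h_{i|k_{s+1}}\le h_{i|k_s}+r_{k_s}$. Hence
$$t_{k_s}-t_{k_{s+1}}\le\min\{r_{k_s},t_{k_s}\}.$$
By (7) and the convexity of $\Psi$,
$$\Delta_{k_s}\ge K_i\psi(t_{k_s})(t_{k_s}-t_{k_{s+1}})\ge K_i\big(\Psi(t_{k_s})-\Psi(t_{k_{s+1}})\big).$$
These lower bounds sum to $K_i\Psi(v)$, which covers the deficit at $i$. This proves (6).

Now let $\mathbf R^*=\sum_T\theta_T\mathbf r^T$ attain $P^*$. The functions $L_i$ are affine, do not depend on $T$, and satisfy $L_i\le Q_i$. By Lemma 2 and (6),
$$P_F\le\rho\sum_T\theta_T\sum_iL_i(r_i^T)=\rho\sum_iL_i(R_i^*)\le\rho P^*.$$

It remains to show that $\rho$ is best possible. Since $2e^\lambda-1\le e^{2\lambda}$, we have $\sigma\le\bar H$. Take independent $U$ and $W$ with $H(U)=\bar H-\sigma$ and $H(W)=\sigma$. Let $X_1=\dots=X_m=(U,W)$ have gain $1$, and let $X_{m+1}=U$ have gain $m$.

In any SMF, some source $i\le m$ has no parent among the first $m$ sources. If it shares a start with another of them, that start has weight $2(e^\lambda-1)=E-1$. Otherwise it is a start by itself, or its parent or partner is $m+1$. Its rate is then at least $\sigma$, and its power is at least $E-1$. So $P_F\ge E-1$.

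On the other hand, consider the $m$ trees that contain $0\to m+1\to i$ and make $i$ the parent of all remaining sources. Sharing the block equally among them gives
$$P^*\le m(e^{\sigma/m}-1)+\frac{e^{\bar H-\sigma}-1}{m}.$$
The right side tends to $\sigma$ as $m\to\infty$. Hence $P_F/P^*\to(E-1)/\sigma=\rho$. ∎

When a single decoding structure is required, the SMF is still the right solution, and we now show how to compute it faster. Every point of $SW_{ij}$ has $R_i\ge h_{i|j}$ and $R_j\ge h_{j|i}$, so
$$c_{ij}\ge Q_i(h_{i|j})+Q_j(h_{j|i}).\tag{8}$$
This inequality removes the need for a matching algorithm.

**Theorem 4.** With or without a peak limit, one can find an assignment attaining $P_F$, or decide that no feasible one exists, in $O(n^2)$ operations. Any deterministic algorithm that computes $P_F$ must read $\Omega(n^2)$ of the entropies $h_{i|j}$ in the worst case.

To prepare the proof, discard the two-source starts that cannot meet the peak limit. Give the infeasible arcs and one-source starts a weight larger than $nP_{\max}$. The problem is infeasible exactly when the minimum SMF weight then exceeds $nP_{\max}$. Both arcs within a remaining two-source start are feasible, so (8) still applies to the weights.

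Run the contraction phase of the Chu–Liu/Edmonds algorithm [11]–[13] on the complete directed graph on $[n]$. It begins with singleton blocks and repeats the following until one block remains.

1. Take a block $B$ with no chosen arc. Let $y_B$ be the least current weight of an arc entering $B$, and choose such an arc $e_B$.
2. Subtract $y_B$ from the weights of all arcs entering $B$.
3. If the chosen arcs form a cycle of current blocks, merge these into a new block, and call them its *children*.

With a table of the cheapest arcs between blocks, a choice takes $O(n)$ operations and a merge of $k$ blocks takes $O(kn)$. The total is $O(n^2)$.

The blocks that occur form a laminar family $\mathcal L$ of fewer than $2n$ sets. Put $y_{[n]}=0$. Current weights never become negative, so $y_A\ge0$, and
$$Y(j\to i):=\sum_{A\in\mathcal L:\ i\in A,\ j\notin A}y_A$$
is at most the original weight of $j\to i$. Equality holds for every chosen arc.

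The next lemma is the usual expansion phase of that algorithm, applied to several roots at once.

**Lemma 5.** For nonempty $S\subseteq[n]$, the least weight of a branching with root set $S$ is $\sum_{A\in\mathcal L:\,A\cap S=\emptyset}y_A$. Such a branching can be found in $O(n^2)$ operations.

*Proof.* A branching must enter every $A$ that is disjoint from $S$, which gives the lower bound.

For the construction, mark the sources in $S$ and process $\mathcal L$ from the top down. When processing $A$, consider each child $B$ that has no marked source, select $e_B$, and mark its head. Every set thus contains a mark by the time it is processed.

The arc $e_B$ enters exactly those members of $\mathcal L$ that lie within $B$ and contain its head. These had no mark before $e_B$ was selected. So a member of $\mathcal L$ is entered exactly once if it misses $S$, and never otherwise. This gives the required in-degrees and the stated weight.

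The chosen arcs of the children of $A$ form a cycle through those children. By induction from the leaves, all of $A$ is therefore reachable from the marks it had when it was processed. For $A=[n]$, this shows that every source is reachable from $S$. There are $O(n)$ sets, and each needs $O(n)$ operations. ∎

*Proof of Theorem 4.* Write $w(e)$ for the weight of a start $e$. By Lemma 5, we must minimize
$$W(\mathcal S)=\sum_{e\in\mathcal S}w(e)+\sum_{A\text{ meets no }e\in\mathcal S}y_A$$
over nonempty families $\mathcal S$ of disjoint starts. Here and below $A$ ranges over $\mathcal L$.

Say that $A$ *splits* $e$ if it meets $e$ without containing it, and put
$$\tilde w(e)=w(e)-\sum_{A\text{ splits }e}y_A.$$
For $e=\{i,j\}$ the subtracted sum is $Y(j\to i)+Y(i\to j)$. So (8) gives $\tilde w(e)\ge0$ for every start. For any nonempty family of starts, disjoint or not, define
$$J(\mathcal S)=\sum_{e\in\mathcal S}\tilde w(e)+\sum_{A\text{ contains no }e\in\mathcal S}y_A.$$
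A set that meets a start of $\mathcal S$ but contains none must split one. Hence $J(\mathcal S)\le W(\mathcal S)$.

Let $A(e)$ be the smallest member of $\mathcal L$ that contains $e$. A set that splits $e$ lies strictly inside $A(e)$. So if the sets $A(e)$, $e\in\mathcal S$, are disjoint, such a set meets no other start, and $J(\mathcal S)=W(\mathcal S)$.

If instead $A(e)\subseteq A(e')$ for distinct $e,e'\in\mathcal S$, then every member of $\mathcal L$ that contains $e'$ also contains $e$. Since $\tilde w(e')\ge0$, deleting $e'$ does not increase $J$. Repeated deletion therefore turns any minimizer of $J$ into a minimizer of $W$.

We minimize $J$ by dynamic programming on $\mathcal L$. Let $J_0(A)=\sum_{B\in\mathcal L,\,B\subseteq A}y_B$. Let $J_1(A)$ be the minimum of $J$ over nonempty families inside $A$, counting only the terms $y_B$ with $B\subseteq A$. Put $J_2=\min\{J_0,J_1\}$.

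For singletons, $J_1(\{i\})=w(\{i\})$. For larger $A$, a nonempty family has a start with $A(e)=A$ or a start inside a child. Thus, with $B$ ranging over the children of $A$,
$$J_1(A)=\sum_BJ_2(B)+\min\Big\{\min_{e:\,A(e)=A}\tilde w(e),\ \min_B\big(J_1(B)-J_2(B)\big)\Big\}.$$
The optimum is $J_1([n])$, and backtracking gives a minimizing family of $O(n)$ starts.

For each source $i$, the partial sums of $y$ along the chain of sets containing $i$ take $O(n)$ operations. Each pair is listed once, at the merge that first joins its members. So all $A(e)$ and $\tilde w(e)$ are found in $O(n^2)$ operations. The recursion, the deletions and Lemma 5 fit within the same bound.

For the lower bound, take independent uniform bits with unit gains and a peak limit that is absent or inactive. An algorithm that reads neither $h_{i|j}$ nor $h_{j|i}$ cannot distinguish this input from the one with $X_i=X_j$, for which $P_F$ is smaller. ∎

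## V. Numerical results

The values in this section are evaluations of closed formulas. The first table gives the largest gain $\rho$ of Theorem 3.

| Entropy bound (bits) | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\sup P_F/P^*$ | 1.37 | 1.82 | 3.08 | 8.74 | 81.78 |

Large gains do not require unequal channels. For $n$ identical sources of entropy $\bar H$ with equal gains, the ratio tends to $2(e^{\bar H/2}-1)/\bar H$ as $n$ grows. This is at least $\rho/2$.

Nor do gains require identical sources. Let $X_i=(W,Z_i)$, where $W$ consists of 7 uniform bits, each $Z_i$ is a uniform bit, and all these bits are independent. Take unit gains, even $n$ and no peak limit. The best SMF has one two-source start and $n-2$ arcs. Rotating the first decoded source gives every sensor a rate of $1+7/n$ bits.

| Scheme | Sum power | $n=4$ | $n=8$ | $n=16$ |
|---|---|---|---|---|
| Matching [2] | $n(2^{4.5}-1)$ | 86.51 | 173.02 | 346.04 |
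| SMF [3] | $2(2^{4.5}-1)+n-2$ | 45.25 | 49.25 | 57.25 |
| Time-shared | $n(2^{1+7/n}-1)$ | 22.91 | 21.34 | 27.34 |

The joint entropy here is $n+7$ bits. By convexity, the last row is therefore optimal even among schemes that decode all $n$ sources jointly.

## VI. Conclusion

Changing the decoding tree within a block keeps every decoding step pairwise and keeps power allocation tractable. Without a peak limit, it lowers the optimum of [3] by a factor of up to $\rho$, and this constant is exact for every entropy bound. With a peak limit, it can make an infeasible network feasible. The best fixed structure can itself be found in time proportional to the size of the entropy table.

Our optimality statements for $P^*$ concern the class in Definition 2. They do not cover schemes that pass partial descriptions of a symbol between decoding steps, and the optimum over such schemes is not determined here.

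## Appendix: Proof of Lemma 4

Write $z=e^\lambda$, so that $E=2z-1$. The hypothesis gives $t<\lambda\le\sigma$, and hence $0<\kappa\le e^{-t}=1-\psi$. We use the fact that
$$s\mapsto e^{-s/2}\,\frac{e^s-1}{s}=\frac{\sinh(s/2)}{s/2}\tag{9}$$
is increasing and at least $1$ for $s>0$.

**a)** On $[0,\sigma]$, the convex function $e^r-1$ lies below its chord $\rho r$. For $r\ge\sigma$ we have $E-1=\rho\sigma\le\rho r$.

**b)** The left side is convex on $[0,r_0]$, where $r_0=\ln(E+\psi)$, and constant afterwards. The inequality holds at $r=0$, so it suffices to check it at $r_0$. There it reads
$$2\psi\le\rho\big(\psi+\ln(1+\psi/E)\big).$$
Put $q=\sqrt E$. By (9), $\rho\ge q$. Also $\ln(1+s)\ge s-s^2$ for $s\ge0$. It is therefore enough to show
$$1+\frac1{q^2}-\frac{\psi}{q^4}\ge\frac2q,$$
which is equivalent to $\psi\le q^2(q-1)^2$. This follows from
$$\psi\le e^t-1\le\cosh\lambda-1=\frac{(z-1)^2}{2z}\le(z-1)^2,\qquad z-1=\frac{q^2-1}{2}\le q(q-1).$$

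**c)** Put $x=E-1$, $y=\kappa x$ and $r_1=\ln(1+y)$. We must show that
$$\Gamma(r)=r-\frac{\min\{e^r-1,y\}}{\rho}-\kappa\psi\min\{r,t\}$$
is nonnegative. This function is concave on $[0,\min\{t,r_1\}]$, concave on $[t,r_1]$ if $t<r_1$, and nondecreasing on $[r_1,\infty)$. Since $\Gamma(0)=0$, it suffices to check $r=t$ and $r=r_1$.

*At $r=t$.* From $e^t\le\cosh\lambda\le(z+1)/2$ we get $E\ge4e^t-3=e^t(1+3\psi)$. By (9),
$$\frac{e^t-1}{t\rho}\le e^{(t-\sigma)/2}\le(1+3\psi)^{-1/2}.$$
Since $(1-\psi)(1+3\psi)\le4/3$,
$$(1+3\psi)\big(1-\psi(1-\psi)\big)^2\ge(1+3\psi)\big(1-2\psi(1-\psi)\big)=1+\psi\big(3-2(1-\psi)(1+3\psi)\big)\ge1.$$
Therefore
$$\frac{e^t-1}{t\rho}\le1-\psi(1-\psi)\le1-\kappa\psi,$$
which gives $\Gamma(t)\ge0$.

*At $r=r_1$.* Let $F(s)=\ln(1+s)/s$. The inequality $\ln(1+s)\ge2s/(2+s)$ gives
$$-F'(s)=\frac{\ln(1+s)-s/(1+s)}{s^2}\ge\frac1{(1+s)(2+s)}.$$
We have $1+x=E$, $2+x=2z$ and $2+y=2ze^{-t}$. Hence
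$$F(y)-F(x)\ge\frac1E\int_y^x\frac{ds}{2+s}=\frac tE.$$
As $F(x)=1/\rho$ and $t\le\sigma$,
$$r_1-\frac y\rho=y\big(F(y)-F(x)\big)\ge\kappa t\Big(1-\frac1E\Big)\ge\kappa\psi t.$$
Thus $\Gamma(r_1)\ge0$. ∎

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[2] A. Roumy and D. Gesbert, "Optimal matching in wireless sensor networks," *IEEE J. Sel. Topics Signal Process.*, vol. 1, no. 4, 2007.

[3] S. Li and A. Ramamoorthy, "Rate and power allocation under the pairwise distributed source coding constraint," *IEEE Trans. Commun.*, vol. 57, no. 12, 2009; arXiv:0807.2292.

[4] R. Giles, "Optimum matching forests II: General weights," *Math. Programming*, vol. 22, 1982.

[5] K. Takazawa, "Optimal matching forests and valuated delta-matroids," *SIAM J. Discrete Math.*, vol. 28, no. 1, 2014.

[6] S. Agnihotri and P. Nuggehalli, "Coding, scheduling, and cooperation in wireless sensor networks," arXiv:cs/0701051, 2007.

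[7] X. Mao, H. Chen and P. Qiu, "To prolong the lifetime of wireless sensor networks: The min-max fair scheduling in a multi-access contra-polymatroid," arXiv:1608.03664, 2016.

[8] A. Ramamoorthy, "Minimum cost distributed source coding over a network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[9] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

[10] J. Li, A. Deshpande and S. Khuller, "On computing compression trees for data collection in sensor networks," arXiv:0907.5442, 2009.

[11] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

[12] R. E. Tarjan, "Finding optimum branchings," *Networks*, vol. 7, 1977.

[13] P. M. Camerini, L. Fratta and F. Maffioli, "A note on finding optimum branchings," *Networks*, vol. 9, 1979.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

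[15] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.
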